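# Generalized convexity at Vasiliev's degenerate minima: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function on a manifold is generalized convex if its Hessian with respect to some linear connection is positive semidefinite. C. L. Pripoae and G. T. Pripoae stated that a function whose only critical point is a degenerate minimum has this property whenever its normal form lies in certain families of Vasiliev's list. That statement is false for one of these families, as $x^4+x^2y^2+y^6$ shows.

We give a short proof of all the other cases, and show that no member of the exceptional family can be retained. More precisely, for functions whose critical points are strictly convex or have normal forms in the seven families of the list, generalized convexity holds if and only if each of these normal forms is convex in the classic sense near the origin. We determine the parameters for which this happens.

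**M.S.C. 2010:** 53B05, 58K05, 90C25, 90C26.

**Key words:** generalized convexity; linear connection; degenerate minimum; normal form.

## 1 Introduction

Methods of convex optimization can sometimes be applied to a non-convex function after a change of geometry. For Riemannian metrics, this idea is developed in the books of Udrişte [7] and Rapcsák [5]. In [2], C. L. Pripoae and G. T. Pripoae allowed arbitrary linear connections. They proved in [3] that a suitable connection exists when all the critical points are strictly convex. Further criteria are due to Wang and Ye [9].

Degenerate minima are treated in [4], by means of Vasiliev's normal forms I–VII, recalled in §3. The main result there, [4, Theorem 3.3], concerns a function whose only critical point is a degenerate minimum. It asserts generalized convexity when the normal form belongs to

$$\text{I},\qquad \text{II }(0\le a\le 6),\qquad \text{III},\qquad \text{V }(a>0,\ r\text{ even}),\qquad \text{VI }(a=0,\ b\ge 0).$$

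*That theorem cannot be proved as stated, because it is false for family III* (Example 2.3). We prove it in all the other cases, remove the restrictions on family V, and show that the resulting list is exact within I–VII (Theorem 3.2).

The proof is shorter than that of [4] for two reasons. In the positive cases, the normal form is already convex near the origin, so no special local connection has to be found. In the negative cases, a connection changes the Hessian only by $O(|df|)$, which cannot compensate a negative second derivative of lower order. No determinant is computed, and no result of [2], [3], [4] or [9] is assumed.

Several ingredients are known. Gluing connections by a partition of unity is used in [4, Remarks 2.1 (iv)] and [9, Proposition 3.4]. Lemma 2.1 is a variant of these, and its case without critical points goes back to [7]. Lemma 2.2 extends the condition at critical points of [9, Proposition 3.1] to nearby points. Passing to the limit along a line through the minimum is a device of [4], where it is applied mostly to determinants containing the unknown connection. Writing a convex binary quartic as a sum of fourth powers is a known idea; see [6].

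## 2 Generalized convexity and classic convexity in charts

Let $M$ be a smooth paracompact manifold without boundary, and let $\mathcal F(M)$ be its algebra of smooth real functions. The Hessian of $f\in\mathcal F(M)$ with respect to a linear connection $\nabla$ is

$$H_f^\nabla(X,Y)=X(Yf)-(\nabla_XY)f .$$

The function $f$ is *generalized convex* if there is a smooth linear connection $\nabla$ on $M$ such that $H_f^\nabla(v,v)\ge0$ for all tangent vectors $v$. In a chart,

$$H_f^\nabla(v,v)=D^2f(v,v)-\Gamma_{ij}^k\,v^iv^j\,\partial_kf, \tag{2.1}$$

where $D^2f$ is the classic Hessian. Thus $D^2f$ is the Hessian for the flat connection of the chart, whose coefficients are zero. A critical point is *strictly convex* if $D^2f$ is positive definite there; this does not depend on the chart.

**Lemma 2.1.** *If every critical point of $f$ lies in a chart on which $D^2f\ge0$, then $f$ is generalized convex.*

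*Proof.* Near a regular point, $f$ can be taken as one of the coordinates, and then $D^2f=0$. So all of $M$ is covered by charts on which $D^2f\ge 0$. Let $\nabla^\alpha$ be their flat connections, and let $(\rho_\alpha)$ be a subordinate partition of unity. Since $\sum\rho_\alpha=1$, the operator $\nabla=\sum\rho_\alpha\nabla^\alpha$ is a linear connection, and $H_f^\nabla=\sum\rho_\alpha H_f^{\nabla^\alpha}\ge0$. □

**Lemma 2.2.** *If $f$ is generalized convex, then in any chart centered at a point of $M$ there is a constant $C$ such that*

$$D^2f(p)(v,v)\ge-C\,|df(p)|\,|v|^2\qquad\text{for all } p \text{ near } 0 \text{ and all } v. \tag{2.2}$$

*Proof.* The left side of (2.1) is non-negative, and the $\Gamma_{ij}^k$ are bounded near $0$. □

**Example 2.3.** Let $f(x,y)=x^4+x^2y^2+y^6$ on $\mathbb R^2$. From $f_x=2x(2x^2+y^2)$ and $f_y=2x^2y+6y^5$, its only critical point is the origin, which is a degenerate global minimum. The function belongs to family III, with $a=r=1$ and $l=9$, so it satisfies the hypotheses of [4, Theorem 3.3]. However, at $p=(t,2t)$ and for $v=(1,-2)$,

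$$D^2f(p)(v,v)=-4t^2+1920\,t^4,\qquad df(p)=(12t^3,\ 4t^3+192\,t^5).$$

This violates (2.2) as $t\to0$. Hence $f$ is not generalized convex on any neighborhood of the origin.

The error in [4] is the estimate $(H_f^\nabla)_{22}\ge4y^2$ in the proof of Lemma 3.2 (iii). For the present $f$ and the connection chosen there, $(H_f^\nabla)_{22}(0,y)=30y^4+6y^6$.

## 3 Necessary and sufficient conditions for Vasiliev's normal forms

Let $n=\dim M\ge2$. We say that a critical point $x_0$ of $f$ has *normal form* $g$ if, in some chart $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ centered at $x_0$,

$$f=f(x_0)+g(x,y)+|z|^2. \tag{3.1}$$

We consider the following families, in which $k,r,q$ are positive integers and $a,b$ are real. The last column defines the *admissible* forms.

| Family | $g(x,y)$ | Parameters | Admissible |
|---|---|---|---|
| I | $x^{2k}$ or $x^{2k}+y^2$ | | always |
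| II | $x^4+ax^2y^2+y^4$ | $a>-2,\ a\ne2$ | for $0\le a\le6$ |
| III | $x^4+x^2y^2+ay^{4+2r}$ | $a>0$ | never |
| IV | $x^{4+2r}+ax^2y^2+y^{4+2q}$ | $a>0$ | never |
| V | $(x^2+y^2)^2+ay^{4+r}$ | $a\ne0$ | always |
| VI | $x^4+(a+by)x^2y^3+y^6$ | $a^2<4$ | for $a=0,\ b\ge0$ |
| VII | $(x^2+y^3)^2+(a+by)x^2y^{3+q}$ | $(-1)^qa<0$ | never |

This is Vasiliev's list ([8], [1]), which we take from [4], where it is quoted for minima whose stability index satisfies $l<16$. In family I we allow $y$ to enter the quadratic part or not. In family III, the exponent appears in [4] both as $4+r$ and as $4+2r$; our argument covers every exponent at least $5$.

The classification theorem itself is not used. As in [4, Theorem 3.3], having a normal form in the list is a hypothesis.

**Lemma 3.1.** *Let $g$ belong to one of the families I–VII.*

(i) *If $g$ is admissible, then $D^2g\ge0$ near the origin.*

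(ii) *If $g$ is not admissible, then $g$ satisfies (2.2) for no constant $C$.*

*Proof.* (i) Family I is clear. In family II with $0\le a\le6$,

$$g=\Big(1-\frac a6\Big)(x^4+y^4)+\frac a{12}\big((x+y)^4+(x-y)^4\big)$$

is a sum of convex functions.

In family V, put $p=(x,y)$. The Hessian of $|p|^4$ is $4|p|^2I+8\,p\otimes p\ge4|p|^2I$, and that of $ay^{4+r}$ is $O(|p|^3)$.

In family VI with $a=0$ and $b\ge0$, take $v=(u,w)$. Dropping the non-negative terms $2by^4u^2$ and $12bx^2y^2w^2$, we get

$$D^2g(v,v)\ge12(xu)^2+16by\,(xu)(y^2w)+30(y^2w)^2 .$$

This is non-negative for $|by|\le1$, because $16|AB|\le8A^2+8B^2$.

(ii) It suffices to find a ray from the origin and a fixed vector $v$ such that, along the ray, $D^2g(v,v)$ is negative and vanishes to lower order than $dg$.

In II with $a>6$, in III and in IV, we have

$$g=\alpha x^4+\beta x^2y^2+\gamma y^4+(\text{terms of degree}\ge5),$$

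with $(\alpha,\beta,\gamma)=(1,a,1)$, $(1,1,0)$, $(0,a,0)$, respectively. At the point $(t,st)$ and for $v=(1,-s)$,

$$dg=O(t^3),\qquad D^2g(v,v)=4(3\alpha-\beta s^2+3\gamma s^4)\,t^2+O(t^3).$$

For $s=1,2,1$, respectively, the bracket equals $6-a$, $-1$, $-a$, and so it is negative.

In the remaining cases, take $v=(1,0)$ on the $y$-axis:

| Case | $g_{xx}(0,y)$ | $dg(0,y)$ |
|---|---|---|
| II, with $a<0$ | $2ay^2$ | $(0,4y^3)$ |
| VI, with $a\ne0$ or $b<0$ | $2ay^3+2by^4$ | $(0,6y^5)$ |
| VII | $4y^3+O(y^4)$ | $(0,6y^5)$ |

In each row, the leading term of $g_{xx}$ has lower degree than $dg$, and it is negative on at least one half of the axis. □

**Theorem 3.2.** *Let $\dim M\ge2$ and $f\in\mathcal F(M)$. Suppose that each critical point of $f$ either is strictly convex or is given with a normal form in one of the families I–VII. Then $f$ is generalized convex if and only if all these normal forms are admissible.*

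*Proof.* Suppose that they are all admissible. Near a strictly convex critical point, $D^2f\ge0$ by continuity. Near any other critical point, $D^2f\ge0$ in the chart (3.1), by Lemma 3.1 (i). So Lemma 2.1 applies.

Conversely, let $f$ be generalized convex, and apply Lemma 2.2 in the chart (3.1). On the plane $z=0$ we have $|df|=|dg|$, and $D^2f(v,v)=D^2g(v,v)$ for $v$ tangent to this plane. Thus $g$ satisfies (2.2), and it is admissible by Lemma 3.1 (ii). □

In particular, we obtain the corrected form of [4, Theorem 3.3].

**Corollary 3.3.** *Let $\dim M\ge2$, and let $f\in\mathcal F(M)$ have a single critical point, a degenerate minimum with normal form in one of the families I–VII. Then $f$ is generalized convex if and only if this normal form belongs to I, to II with $0\le a\le6$, to V, or to VI with $a=0$ and $b\ge0$.*

**Remarks 3.4.** (i) Theorem 3.2 also corrects [4, Corollary 3.4], from which family III must likewise be removed.

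(ii) Lemma 2.2 uses only the local boundedness of the coefficients $\Gamma^k_{ij}$. Hence family III cannot be recovered by allowing connections that are merely continuous.

(iii) According to [4, Lemma 3.2 (vi)], the forms VI with $a=0$ and $b>0$ are not classic convex near the origin. Lemma 3.1 (i) shows that they are, so the special connection introduced for them in [4] is unnecessary.

## 4 Conclusions

Within the families I–VII, a connection makes no new germ convex: either the flat connection of the normal chart works near the minimum, or no connection does.

The paper [4] ends by asking for an invariant that recognizes the minima which can be made convex. By (2.1), a change of chart alters $D^2f(v,v)$ by $O(|df|\,|v|^2)$, so the existence of a constant $C$ in (2.2) is independent of the chart. This condition is always necessary for generalized convexity. For the functions of Theorem 3.2, the proof shows that its validity near each critical point is also sufficient. We make no claim of sufficiency outside that class.
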